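# A Short Proof of the Existence of Chiral Floquet Hamiltonians in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodically driven system is often studied through a logarithm of its propagator over one period, and one wants this logarithm to inherit the symmetry of the drive. Let $\Gamma$ be a Hermitian unitary matrix whose eigenspaces for $+1$ and $-1$ have equal dimension. Loring and Vides proved that a unitary $U$ with $\Gamma U\Gamma=U^\dagger$ equals $e^{-iK}$, with $K$ Hermitian and anticommuting with $\Gamma$, exactly when $U\Gamma$ has signature zero. They deduced that a drive with chiral symmetry $\Gamma$ has a chiral Floquet Hamiltonian and an orthonormal basis of Floquet eigenstates paired by $\Gamma$.

We give a short, self-contained proof of these results. We diagonalize one Hermitian matrix of half the size, complete two orthonormal families, and write down the eigenvectors. The eigenvalues $\pm1$ of $U$ need no separate treatment.

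## I. INTRODUCTION

Symmetry passes easily from a Hamiltonian to its exponential. The passage back is harder, because no branch of the logarithm respects complex conjugation at $-1$. This matters in Floquet theory, where the unitary is given and the Hamiltonian has to be found.

We consider chiral symmetry on a finite-dimensional Hilbert space, given by a Hermitian unitary $\Gamma$ whose two eigenspaces have equal dimension. The main existence theorem of Loring and Vides [1, Theorems III.7 and III.9] concerns a unitary $U$ with $\Gamma U\Gamma=U^\dagger$ and $\operatorname{sig}(U\Gamma)=0$, and in particular the Floquet operator of a chiral drive. It provides a logarithm that anticommutes with $\Gamma$, and an orthonormal eigenbasis made of pairs $\boldsymbol b,\Gamma\boldsymbol b$. No spectral gap is assumed.

The proof in [1] first reduces $U$ to two-by-two blocks by induction and makes the blocks real. It then classifies them, relates the signature to the action of $\Gamma$ on the eigenspaces of $U$ at $\pm1$, and regroups the blocks belonging to those eigenspaces. Product formulas and a homotopy show that the signature vanishes for a chiral drive.

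The logarithm can also be obtained from the theory of two projections [2–4], applied to $\frac12(I+\Gamma)$ and $\frac12(I+\Gamma U)$. Andruchow [5, Theorem 3.1 and §4] carries out the corresponding construction in the language of geodesics. The plan is similar: split off the exceptional subspaces, prove by a trace argument that their dimensions match, and build the logarithm separately on each piece. For real subspaces, a logarithm that includes the exceptional case is computed from singular value decompositions in [6, Algorithm 5.3].

Our proof starts from the fixed space of the reflection $\Gamma U$, and never examines an eigenspace of $U$. The signature hypothesis says that this space has the same dimension as each eigenspace of $\Gamma$. A suitable basis of it therefore labels a basis of each of those eigenspaces, and vectors with the same label are paired. This removes the splitting, the comparison of multiplicities at $\pm1$, and the regrouping. One formula gives all the eigenvectors, and the logarithm is read off from them.

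The ingredients have a long history. The basis consists of Jordan's principal vectors [7], and its construction is the one underlying the CS decomposition [8]. The closest version we know is that of Gawlik, Nakatsukasa and Sutton [9, Theorem 2.1], who use two polar decompositions and a simultaneous diagonalization. It is classical that a product of two reflections rotates by twice the principal angles; see Szegedy [10] for its use in quantum walks. Tang and Tian [11] use the full CS decomposition to remove casework from the theory of the quantum singular value transformation. The half-period factorization of a chiral Floquet operator appears in Asbóth, Tarasinski and Delplace [12] and in Cedzich, Geib, Werner and Werner [13].

Our contribution is the direct proof of the theorem of [1] assembled from these ideas. It assumes none of the cited results. In particular, the CS, polar and singular value decompositions are not invoked, and the only matrix theorem used is the spectral theorem for Hermitian matrices.

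Section II derives the half-period factorization from a conserved quantity. Section III constructs the eigenbasis and the logarithm. Section IV records the construction as an algorithm in exact arithmetic.

## II. TIME EVOLUTION, WITH CHIRAL SYMMETRY

### A. Floquet systems

Throughout, $N=2n$, and $\Gamma$ is a Hermitian unitary on $\mathbb C^N$ whose eigenspaces $\mathcal H_+$ and $\mathcal H_-$, for $+1$ and $-1$, both have dimension $n$. The signature $\operatorname{sig}(X)$ of an invertible Hermitian matrix counts its positive eigenvalues minus its negative ones, with multiplicity.

For a unitary $U$, the relation $\Gamma U\Gamma=U^\dagger$ says exactly that $\Gamma U$ is Hermitian. In that case $U\Gamma=\Gamma(\Gamma U)\Gamma$ is also Hermitian and has the same signature.

A *drive* is a locally integrable family of Hermitian matrices $H(t)$ with period $T>0$. Its propagator is the absolutely continuous family of unitaries determined by

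$$
U'(t)=-iH(t)U(t),\qquad U(0)=I,
$$

with derivatives understood almost everywhere. The Floquet operator is $U(T)$. A Floquet Hamiltonian is a Hermitian matrix $H_F$ with $e^{-iTH_F}=U(T)$.

### B. Chiral symmetry

The drive is *chiral* if $\Gamma H(t)\Gamma=-H(-t)$. By periodicity, this is the same as

$$
H(T-t)\Gamma+\Gamma H(t)=0. \tag{II.1}
$$

The next identity is known [12, Eq. (6)], [13, Eq. (3)]. It follows from one differentiation.

**Lemma II.1.** *For a chiral drive, with $F=U(T/2)$,*

$$
\Gamma U(T)=F^\dagger\Gamma F .
$$

*In particular, $\Gamma U(T)\Gamma=U(T)^\dagger$ and $\operatorname{sig}(U(T)\Gamma)=0$.*

*Proof.* By Equation II.1,

$$
\frac{d}{dt}\Big(U(T-t)^\dagger\,\Gamma\,U(t)\Big)
=-i\,U(T-t)^\dagger\big(H(T-t)\Gamma+\Gamma H(t)\big)U(t)=0 .
$$

Comparing the values at $t=T$ and $t=T/2$ gives the identity. Thus $\Gamma U(T)$ is unitarily equivalent to $\Gamma$, and so is Hermitian with signature zero. ∎

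## III. SYMMETRY PRESERVING EIGENSTATES AND HAMILTONIANS

### A. Paired eigenstates

The following theorem carries the whole argument.

**Theorem III.1.** *Let $U$ be a unitary on $\mathbb C^{2n}$ with $\Gamma U\Gamma=U^\dagger$ and $\operatorname{sig}(U\Gamma)=0$. There are angles $\theta_1,\dots,\theta_n\in[0,\pi/2]$ and an orthonormal basis $\boldsymbol b_1,\dots,\boldsymbol b_n,\Gamma\boldsymbol b_1,\dots,\Gamma\boldsymbol b_n$ such that*

$$
U\boldsymbol b_j=e^{-2i\theta_j}\boldsymbol b_j,\qquad
U\Gamma\boldsymbol b_j=e^{2i\theta_j}\Gamma\boldsymbol b_j .
$$

*Proof.* The matrix $\Gamma U$ is a Hermitian unitary of signature zero, so $P=\frac12(I+\Gamma U)$ is an orthogonal projection of rank $n$. Choose an orthonormal basis $\boldsymbol x_1,\dots,\boldsymbol x_n$ of its range consisting of eigenvectors of the Hermitian matrix $P\Gamma P$. The components $\boldsymbol x_j^\pm=\frac12(I\pm\Gamma)\boldsymbol x_j$ satisfy

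$$
(\boldsymbol x_j^\pm)^\dagger\boldsymbol x_k^\pm
=\tfrac12\big(\boldsymbol x_j^\dagger\boldsymbol x_k\pm\boldsymbol x_j^\dagger\Gamma\boldsymbol x_k\big)=0
\qquad(j\ne k).
$$

So the $\boldsymbol x_j^+$ are $n$ orthogonal vectors in the $n$-dimensional space $\mathcal H_+$. Normalize the nonzero ones and complete them to an orthonormal basis $\boldsymbol e_1,\dots,\boldsymbol e_n$ of $\mathcal H_+$, giving the added vectors the unused indices. Then $\boldsymbol x_j^+=\|\boldsymbol x_j^+\|\boldsymbol e_j$ for every $j$. Likewise $\boldsymbol x_j^-=\|\boldsymbol x_j^-\|\boldsymbol f_j$ for an orthonormal basis $\boldsymbol f_1,\dots,\boldsymbol f_n$ of $\mathcal H_-$. Since $\boldsymbol x_j$ is a unit vector,

$$
\boldsymbol x_j=\cos\theta_j\,\boldsymbol e_j+\sin\theta_j\,\boldsymbol f_j
\quad\text{for some }\theta_j\in[0,\pi/2]. \tag{III.1}
$$

Put $\boldsymbol b_j=(\boldsymbol e_j-i\boldsymbol f_j)/\sqrt2$, so that $\Gamma\boldsymbol b_j=(\boldsymbol e_j+i\boldsymbol f_j)/\sqrt2$. These $2n$ vectors are orthonormal, and Equation III.1 becomes

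$$
\sqrt2\,\boldsymbol x_j=e^{i\theta_j}\boldsymbol b_j+e^{-i\theta_j}\Gamma\boldsymbol b_j .
$$

Hence $\boldsymbol x_k^\dagger\boldsymbol b_j=\delta_{jk}e^{-i\theta_j}/\sqrt2$. As $\Gamma U=2\sum_k\boldsymbol x_k\boldsymbol x_k^\dagger-I$, we get

$$
\Gamma U\boldsymbol b_j=\sqrt2\,e^{-i\theta_j}\boldsymbol x_j-\boldsymbol b_j=e^{-2i\theta_j}\Gamma\boldsymbol b_j .
$$

Cancelling $\Gamma$ gives the first eigenvalue equation. The second follows from $U\Gamma=\Gamma U^\dagger$. ∎

The eigenvalues $+1$ and $-1$ occur at the angles $0$ and $\pi/2$. There one component of $\boldsymbol x_j$ vanishes, and the completion of the basis supplies the missing partner.

### B. Chiral logarithms

We next recover [1, Theorem III.7] together with its converse [1, Lemma III.5].

**Theorem III.2.** *Let $U$ be a unitary on $\mathbb C^{2n}$ with $\Gamma U\Gamma=U^\dagger$. A Hermitian matrix $K$ with*

$$
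\Gamma K=-K\Gamma,\qquad e^{-iK}=U
$$

*exists if and only if $\operatorname{sig}(U\Gamma)=0$. When it exists, it can be chosen with operator norm at most $\pi$.*

*Proof.* If the signature vanishes, take the basis of Theorem III.1 and define

$$
K\boldsymbol b_j=2\theta_j\boldsymbol b_j,\qquad
K\Gamma\boldsymbol b_j=-2\theta_j\Gamma\boldsymbol b_j . \tag{III.2}
$$

Then $K$ is Hermitian with $\|K\|\le\pi$, and both required identities hold on each basis vector.

Conversely, given $K$, the constant drive $H(t)=K$ with $T=1$ is chiral and has Floquet operator $U$. Lemma II.1 shows that $\operatorname{sig}(U\Gamma)=0$. ∎

### C. Floquet Hamiltonians

We arrive at [1, Theorem III.9].

**Theorem III.3.** *Let $\Gamma$ be a Hermitian unitary on $\mathbb C^N$ whose eigenspaces for $\pm1$ have equal dimension, and let $H(t)$ be a drive with $\Gamma H(t)\Gamma=-H(-t)$. Then there is a Hermitian matrix $K$ with $\Gamma K=-K\Gamma$ and $e^{-iK}=U(T)$, so that $H_F=K/T$ is a chiral Floquet Hamiltonian.*

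*In addition, $K$ and $U(T)$ have a common orthonormal eigenbasis $\boldsymbol b_1,\dots,\boldsymbol b_N$, with $U(T)\boldsymbol b_j=\lambda_j\boldsymbol b_j$ and $|\lambda_j|=1$, such that*

$$
\boldsymbol b_{N/2+j}=\Gamma\boldsymbol b_j,\qquad
\lambda_{N/2+j}=\overline{\lambda_j}\qquad(1\le j\le N/2).
$$

*Proof.* By Lemma II.1, Theorem III.1 applies to $U(T)$. Take the basis it provides, and define $K$ by Equation III.2. ∎

**Remark III.4.** In the arXiv text of [1], the unit scalars $\lambda_j$ are printed as eigenvalues of the Hermitian logarithm. They must be read as eigenvalues of $U(T)$, since for the zero drive every eigenvalue of $K$ lies in $2\pi\mathbb Z$. Theorem III.3 states the result with this misprint corrected.

**Remark III.5.** The real two-by-two block form of [1, Theorem III.3] holds for any signature. We did not need it, but the same construction proves it. Let $U$ be unitary with $\Gamma U\Gamma=U^\dagger$, and let $m$ be the rank of $P$. Replacing $U$ by $-U$ if necessary, assume $m\le n$. The construction gives orthonormal bases $(\boldsymbol e_j)$ of $\mathcal H_+$ and $(\boldsymbol f_j)$ of $\mathcal H_-$ for which Equation III.1 holds when $j\le m$. Both $\Gamma$ and $\Gamma U=2\sum_{j\le m}\boldsymbol x_j\boldsymbol x_j^\dagger-I$ preserve every plane $\operatorname{span}(\boldsymbol e_j,\boldsymbol f_j)$ and have real matrices in the basis $\boldsymbol e_j,\boldsymbol f_j$. The same is therefore true of their product $U$.

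## IV. SYMMETRY PRESERVING DIAGONALIZATION IN MATRIX FORM

In [1] a unitary is diagonalized numerically by first computing its logarithm. The proof above produces both at once. Choose coordinates in which $\Gamma=\operatorname{diag}(I_n,-I_n)$. In Algorithm 1, the columns of $XV$ are the vectors $\boldsymbol x_j$, and the columns of $Q_+$ and $Q_-$ give the coordinates of the $\boldsymbol e_j$ and $\boldsymbol f_j$.

---

**Algorithm 1.** Chiral diagonalization and logarithm, in exact arithmetic.

**Input:** a unitary $U$ with $\Gamma U\Gamma=U^\dagger$ and $\operatorname{sig}(U\Gamma)=0$.

**Output:** a unitary $Q$ with columns paired by $\Gamma$, a diagonal $D$, and a Hermitian $K$ anticommuting with $\Gamma$, such that $U=QDQ^\dagger=e^{-iK}$.

1. Find a $2n\times n$ matrix $X$ whose columns are an orthonormal basis of the range of $I+\Gamma U$.
2. Find a unitary $V$ for which $V^\dagger(X^\dagger\Gamma X)V$ is diagonal.
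3. By normalizing and completing columns, find unitaries $Q_\pm$ and a diagonal $\Theta$ with entries in $[0,\pi/2]$ such that
$$
XV=\begin{bmatrix}Q_+\cos\Theta\\ Q_-\sin\Theta\end{bmatrix}.
$$
4. Return
$$
Q=\frac1{\sqrt2}\begin{bmatrix}Q_+&Q_+\\-iQ_-&iQ_-\end{bmatrix},\quad
D=\begin{bmatrix}e^{-2i\Theta}&0\\0&e^{2i\Theta}\end{bmatrix},\quad
K=2i\begin{bmatrix}0&Q_+\Theta Q_-^\dagger\\-Q_-\Theta Q_+^\dagger&0\end{bmatrix}.
$$

---

For a chiral drive, Lemma II.1 allows us to take for $X$ the first $n$ columns of $U(T/2)^\dagger$. The numbers $\cos\theta_j$ are then the singular values of the upper left block of $U(T/2)$, in agreement with [12, Eq. (18)].

We make no claim about rounding errors. Steps 2 and 3 compute a CS decomposition of the tall matrix $X$, and normalizing very short columns is unsafe in floating point arithmetic. A backward stable method for that decomposition is given in [9].

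## REFERENCES

[1] T. Loring and F. Vides, *Computing Floquet Hamiltonians with symmetries*, arXiv:2007.06112 (2020).

[2] P. R. Halmos, *Two subspaces*, Trans. Amer. Math. Soc. **144** (1969), 381–389.

[3] J. Avron, R. Seiler and B. Simon, *The index of a pair of projections*, J. Funct. Anal. **120** (1994), 220–237.

[4] B. Simon, *Unitaries permuting two orthogonal projections*, arXiv:1703.05437 (2017).

[5] E. Andruchow, *Geodesics of projections in von Neumann algebras*, arXiv:2011.02013 (2020).

[6] T. Bendokat, R. Zimmermann and P.-A. Absil, *A Grassmann manifold handbook: basic geometry and computational aspects*, Adv. Comput. Math. **50** (2024); arXiv:2011.13699.

[7] C. Jordan, *Essai sur la géométrie à n dimensions*, Bull. Soc. Math. France **3** (1875), 103–174.

[8] C. C. Paige and M. Wei, *History and generality of the CS decomposition*, Linear Algebra Appl. **208/209** (1994), 303–326.

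[9] E. S. Gawlik, Y. Nakatsukasa and B. D. Sutton, *A backward stable algorithm for computing the CS decomposition via the polar decomposition*, arXiv:1804.09002 (2018).

[10] M. Szegedy, *Quantum speed-up of Markov chain based algorithms*, Proc. 45th IEEE Symposium on Foundations of Computer Science (2004), 32–41.

[11] E. Tang and K. Tian, *A CS guide to the quantum singular value transformation*, arXiv:2302.14324 (2023).

[12] J. K. Asbóth, B. Tarasinski and P. Delplace, *Chiral symmetry and bulk–boundary correspondence in periodically driven one-dimensional systems*, arXiv:1405.1709 (2014).

[13] C. Cedzich, T. Geib, A. H. Werner and R. F. Werner, *Chiral Floquet systems and quantum walks at half period*, arXiv:2006.04634 (2020).
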